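# The Oracle Complexity of Minimizing the Maximum of Weighted Sums of Nondifferentiable Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of the maximum of $m$ nonnegatively weighted sums of $N$ convex, 1-Lipschitz terms over a compact convex set of diameter $R$. Let $\delta_j$ be the largest weight given to term $j$, and let $L$ be the largest total weight in one sum. We give a randomized subgradient algorithm that attains expected error $\varepsilon$ with an expected number of term evaluations of order

$$N+\sum_{j=1}^N(\delta_jR/\varepsilon)^{2/3}+(LR/\varepsilon)^2,$$

up to powers of $\log(mLR/\varepsilon)$. The best previous bound for general weights has $L$ in place of every $\delta_j$.

For every weight matrix, on a ball of sufficiently high dimension and for $\varepsilon\le LR/32$, the new bound is optimal up to logarithmic factors and the additive term $N$. That term is also necessary when there are at least two sums, they share no terms, and each has total weight above $2\varepsilon/R$. An extension to nondifferentiable constraints is included.

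## 1. Introduction

This paper studies the number of subgradient evaluations needed to solve

$$(P)\qquad \min_{x\in X}F(x),$$

where

$$F(x)\equiv\max\Big\{F_i(x)=\sum_{j=1}^N w_{ij}f_j(x)\ ;\ i=1,\dots,m\Big\},$$

- the *terms* $f_j$ are convex and 1-Lipschitz on $\mathbb R^n$, with no differentiability assumed;
- $W=(w_{ij})$ is a known nonnegative matrix without zero columns;
- $X$ is a known compact convex set of Euclidean diameter at most $R$.

A *call* selects one index $j$ and one point $x\in X$, and returns $f_j(x)$ and a subgradient $\nabla f_j(x)$. We refer to the sums $F_i$ as *groups*. They are *disjoint* if each column of $W$ has only one positive entry. Put

$$\delta_j\equiv\max_i w_{ij},\qquad L\equiv\max_i\sum_j w_{ij}.$$

Chatelon, Hearn and Lowe [7] studied maxima of sums for their applications in location and approximation. Their method collects subgradients of each term within a distance $\eta$ of the current point. For sums of $\ell$ terms with Lipschitz constant $\delta$, their error bound contains the quantity $2\ell\eta\delta$. Accuracy $\varepsilon$ therefore requires resolving every term at the scale $\varepsilon/L$ set by a whole sum. They give no rate, and they show by example that their method can fail when a constraint is nondifferentiable.

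The same scale appears in the best current methods. For $W=I$, Carmon, Jambulapati, Jin and Sidford [5] used the ball acceleration of [4] to show that about $(R/\varepsilon)^{2/3}$ passes through the terms are necessary and, for large $N$, sufficient. Asi et al. [1] made the additive term optimal. For arbitrary $W$, problem (P) is known as group distributionally robust optimization. Working in balls of radius about $\varepsilon/L$, Carmon and Hausler [3] obtained

$$\tilde O\big(N(LR/\varepsilon)^{2/3}+(LR/\varepsilon)^2\big).$$

Other bounds, stated here for $L=R=1$, need further assumptions. For bounded terms, stochastic approximation uses $\tilde O(m/\varepsilon^2)$ calls [12, 14]. For disjoint averages of smooth terms, Yu et al. [15] use $\tilde O(N+\sqrt{mN}/\varepsilon)$. The case of smooth terms with $W=I$ is treated in [6].

We show that term $j$ need only be resolved at its own scale $\varepsilon/\delta_j$, however many other terms there are and whatever their weights. The complexity of (P) is governed by

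$$\mathcal C\equiv N+\sum_{j=1}^N(\delta_jR/\varepsilon)^{2/3}+(LR/\varepsilon)^2. \tag{1.1}$$

Theorem 4.4 gives an algorithm using $\tilde O(\mathcal C)$ calls. Theorem 5.3 gives, for each individual $W$ and in high dimension, a lower bound matching it up to logarithms and the term $N$. It also proves that term necessary for nondegenerate disjoint groups.

For example, suppose $R=1$ and each group is an average of at least $1/\varepsilon$ terms. Then the $\varepsilon^{-2/3}$ passes of [3] are replaced by polylogarithmically many.

Several ingredients have precedents.

- The coupling of subgradient steps with exponential weights is as in [12], and deliberately biased estimates are used with such weights in [2].
- The surrogates of Section 2 are a form of the averaging in gradient sliding [11] and in [6, 8].
- Stored gradients are used in SAGA [9].
- Averaging with a single anchor resembles the method of [16].
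- Our lower bounds adapt the constructions of [5, 13].

Three points are new. Each term is evaluated along its own sequence of points. Anchors control the motion at all scales at once. Finally, a rule for replacing stored tangents pays for the sampling error of a long sum.

We write $(\cdot,\cdot)$ for the inner product and $\Pi$ for projection on $X$. Let $x^*$ be a solution of (P) and $F^*=F(x^*)$. We assume $0<\varepsilon\le LR$ and put

$$\Lambda\equiv1+\ln m,\qquad \lambda\equiv1+\ln(mLR/\varepsilon).$$

In our results $\tilde O$ hides powers of $\lambda$. The *tangent* of a convex function $\phi$ at $z$ is $\phi(z)+(\nabla\phi(z),\cdot-z)$. If $\phi$ is 1-Lipschitz and $l$ is this tangent, then

$$0\le\phi(z')-l(z')\le2\|z'-z\|. \tag{1.2}$$

We use Hoeffding's lemma [10]: if a random variable $Y$ lies in an interval of length $a$, then $\ln \mathbb E e^{\beta Y}\le\beta\,\mathbb EY+\beta^2a^2/8$.

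## 2. Surrogate Terms and Anchored Steps

We first normalize the problem. Evaluate every term at some $x_0\in X$. A group with $F_i(x_0)<F(x_0)-2LR$ never attains the maximum on $X$. Delete such groups, together with any terms that occur only in them. We keep the original $m$, $L$ and $\delta_j$, which are needed only as upper bounds. After subtracting constants we may assume

$$F_i=b_i+\sum_jw_{ij}f_j,\qquad -2LR\le b_i\le0,\qquad |f_j|\le R\ \text{ on }X. \tag{2.1}$$

The same reduction applies if known constants are added to the groups in (P).

The algorithm generates $z_1,\dots,z_T\in X$ and returns their mean $\bar z$. Each term $j$ is assigned a divisor $K_j$ of $T$. For this term we cut $\{1,\dots,T\}$ into $K_j$ consecutive *blocks* of length $\tau_j=T/K_j$. Let $y_{j,k}$ be the mean of the $z_t$ over the first $k$ blocks, and let $y_{j,0}=x_0$. For $t$ in block $k$, define the *surrogate*

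$$\phi_{j,t}(z)\equiv k\,f_j\Big(\frac{(k-1)y_{j,k-1}+z}{k}\Big)-(k-1)f_j(y_{j,k-1}).$$

It is determined when the block begins. Once $f_j(y_{j,k-1})$ is known, one call gives the tangent of $\phi_{j,t}$ at any $z\in X$.

**Lemma 2.1** Each $\phi_{j,t}$ is convex and 1-Lipschitz, and $-2R\le\phi_{j,t}\le f_j\le R$ on $X$. Moreover,

$$Tf_j(\bar z)\le\sum_{t=1}^T\phi_{j,t}(z_t).$$

*Proof:* Convexity and the Lipschitz bound are immediate. Convexity of $f_j$ gives $\phi_{j,t}\le f_j$. Since $\phi_{j,t}(y_{j,k-1})=f_j(y_{j,k-1})\ge-R$, we have $\phi_{j,t}\ge-2R$ on $X$.

By Jensen's inequality, the sum of $\phi_{j,t}(z_t)$ over block $k$ is at least
$$\tau_j\,[\,kf_j(y_{j,k})-(k-1)f_j(y_{j,k-1})\,].$$
These quantities add up to $Tf_j(\bar z)$. ∎

Terms with different $K_j$ are called at different points, but the lemma bounds all of them at the same point $\bar z$.

We next modify the projected subgradient step so that $z_t$ seldom leaves a ball of radius $R/\sqrt K$, for several values of $K$ simultaneously. Let $\mathcal K$ be a set of $S$ positive integers. For each $K\in\mathcal K$ keep an *anchor* $c_K$. Initially $z_1$ and all anchors equal $x_0$. Given a vector $g_t$ and a step size $\sigma$, the *anchored step* is as follows.

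> Set $z=\Pi(z_t-\sigma g_t)$. While $\|z-c_K\|>R/\sqrt K$ for some $K\in\mathcal K$, take one such $K$ and replace both $z$ and $c_K$ by $(Sz+c_K)/(S+1)$. Then set $z_{t+1}=z$.

Each replacement is a *collision*. Let $C_K$ be the number of collisions with $c_K$ in $T$ steps.

**Lemma 2.2** Each anchored step terminates, and all points remain in $X$. If $\|g_t\|\le2L$ for all $t$, then for every $u\in X$,

$$\sum_{t=1}^T(g_t,z_t-u)\le\frac{R^2}{\sigma}+2\sigma L^2T-\frac{R^2}{2\sigma(S+1)}\sum_{K\in\mathcal K}\frac{C_K}{K}.$$

*Proof:* The points remain in $X$ by convexity. Consider

$$\Psi=\|z-u\|^2+\frac1S\sum_{K}\|c_K-u\|^2,$$

which is nonnegative and initially at most $2R^2$. The projected step increases $\Psi$ by at most $-2\sigma(g_t,z_t-u)+4\sigma^2L^2$.

A collision replaces two points of masses $1$ and $1/S$ by their center of mass. It therefore decreases $\Psi$ by

$$\frac{\|z-c_K\|^2}{S+1}>\frac{R^2}{K(S+1)}.$$

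Hence the loop terminates. Adding all the changes in $\Psi$ and dividing by $2\sigma$ gives the inequality. ∎

## 3. The Algorithm

Let $T$ be the least power of two with $T\ge169\Lambda(LR/\varepsilon)^2$, and set

$$\beta=\frac1{LR}\sqrt{\frac\Lambda T},\qquad\sigma=\frac{R}{L\sqrt{\Lambda T}}.$$

Let $K_j$ be the least member of $\{1,2,4,\dots\}$ with $K_j^{3/2}\ge16\beta T\delta_jR$. Since $\delta_j\le L$ and $T\ge16\sqrt\Lambda$, we have $K_j\le T$. Since $\beta T\le19\Lambda/\varepsilon$,

$$K_j=O\big(1+(\Lambda\delta_jR/\varepsilon)^{2/3}\big). \tag{3.1}$$

With $r_j=R/\sqrt{K_j}$, the definition of $K_j$ gives

$$16\,\beta\,\tau_j\,\delta_j\,r_j\le1. \tag{3.2}$$

Let $\mathcal K$ be the set of distinct $K_j$. Then $S\le1+\log_2T=O(\lambda)$.

An *epoch* of term $j$ begins at time $t$ if a block of that term begins at $t$, or if the step producing $z_t$ included a collision with $c_{K_j}$. During an epoch the surrogate of $j$ is fixed, and all the $z_t$ lie within $r_j$ of a fixed anchor.

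The algorithm keeps a stored tangent $l_{j,t}$ for each term and a score $A_{t,i}$ for each group, with $A_{1,i}=0$. Let $p_t$ be the probability vector proportional to $(e^{A_{t,i}})_i$. Let $\tilde p_t$ be any probability vector, determined before iteration $t$, such that

$$\tfrac56\,p_{t,i}\le\tilde p_{t,i}\le\tfrac65\,p_{t,i}\quad\text{for all }i. \tag{3.3}$$

The reader may take $\tilde p_t=p_t$. The extra freedom is used only in Proposition 5.1.

For $t=1,\dots,T$, perform the following steps, using fresh independent randomness for each choice.

**Step 1 (replacement).** For each $j$, put

$$q_{j,t}=\sum_iw_{ij}\Big(\tilde p_{t,i}+\frac1{mT}\Big).$$

Let $Q_{j,t}$ be the sum of $q_{j,s}$ over the times $s\le t$ in the current epoch of $j$. With probability

$$\rho_{j,t}=\frac{2q_{j,t}}{Q_{j,t}+q_{j,t}},$$

let $l_{j,t}$ be the tangent of $\phi_{j,t}$ at $z_t$. Otherwise let $l_{j,t}=l_{j,t-1}$. Note that $\rho_{j,t}=1$ at the beginning of an epoch.

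**Step 2 (estimation).** For each $j$, let $\xi_{j,t}=1$ with probability $1/\tau_j$, and $\xi_{j,t}=0$ otherwise. The *residual* is

$$d_{j,t}=\phi_{j,t}(z_t)-l_{j,t}(z_t).$$

It is computed only when $\xi_{j,t}=1$. Set

$$\hat F_{t,i}=b_i+\sum_jw_{ij}\Big[l_{j,t}(z_t)+\tfrac54\,\tau_j\,\xi_{j,t}\,d_{j,t}\Big],\qquad A_{t+1,i}=A_{t,i}+\beta\hat F_{t,i}.$$

**Step 3 (move).** Draw $i$ from $p_t$. Then draw $j$ with probability $w_{ij}/L$, and set

$$g_t=L\Big[\tfrac32\nabla\phi_{j,t}(z_t)-\tfrac12\nabla l_{j,t}\Big].$$

With the remaining probability $1-\sum_jw_{ij}/L$, set $g_t=0$. Obtain $z_{t+1}$ by an anchored step.

The output is $\bar z=T^{-1}\sum_{t=1}^Tz_t$.

**Remark 3.1** Residuals are nonnegative, so the variance in Step 2 is bounded by a multiple of their weighted sum. As a result, sampling costs no more than adding half of each residual to its term (Lemma 4.2). Step 3 uses a subgradient of these enlarged terms. Step 1 ensures that, on average, the enlargement costs almost nothing at $x^*$ (Lemma 4.3).

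## 4. Proof of Convergence

Let $\mathbb E_t$ denote expectation given everything up to and including Step 1 of iteration $t$. Write

$$\Phi_{t,i}=b_i+\sum_jw_{ij}\phi_{j,t}(z_t),\qquad D_{t,i}=\sum_jw_{ij}d_{j,t}.$$

The first lemma needs only the condition (3.2) on individual terms. It does not require the sums $D_{t,i}$ to be small.

**Lemma 4.1** For all $t$ and $i$,

$$\mathbb E_t\,e^{\beta\hat F_{t,i}}\le e^{\beta(\Phi_{t,i}+D_{t,i}/2)},\qquad \mathbb E_t\,e^{\beta(\Phi_{t,i}-\hat F_{t,i})}\le1.$$

*Proof:* The function $l_{j,t}$ is a tangent of $\phi_{j,t}$ at an iterate of the current epoch. By (1.2), $0\le d_{j,t}\le4r_j$. Thus (3.2) shows that $s_j\equiv\beta\tau_jw_{ij}d_{j,t}$ lies in $[0,1/4]$. On this interval,

$$e^{5s/4}-1\le\tfrac32s,\qquad e^{-5s/4}-1\le-s,$$

because the left sides are convex and the inequalities hold at both endpoints. Consequently

$$\mathbb E_t\,e^{5\xi_{j,t}s_j/4}\le e^{3s_j/(2\tau_j)},\qquad \mathbb E_t\,e^{-5\xi_{j,t}s_j/4}\le e^{-s_j/\tau_j}.$$

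Now $\beta\hat F_{t,i}=\beta(\Phi_{t,i}-D_{t,i})+\frac54\sum_j\xi_{j,t}s_j$ and $\sum_js_j/\tau_j=\beta D_{t,i}$. Multiplying over the independent $\xi_{j,t}$ gives both claims. ∎

Let $\theta_{j,t}$ be the tangent of $\phi_{j,t}$ at $z_t$, whether or not it is computed. Put $P_{j,t}=\sum_ip_{t,i}w_{ij}$, and define the affine function

$$h_t=\sum_ip_{t,i}b_i+\sum_jP_{j,t}\Big[\tfrac32\theta_{j,t}-\tfrac12l_{j,t}\Big].$$

Then

$$h_t(z_t)=\sum_ip_{t,i}\big(\Phi_{t,i}+\tfrac12D_{t,i}\big),\qquad\mathbb E_t\,g_t=\nabla h_t,\qquad\|g_t\|\le2L. \tag{4.1}$$

**Lemma 4.2** $\displaystyle T\,\mathbb EF(\bar z)\le\mathbb E\sum_th_t(z_t)+7LR\sqrt{\Lambda T}.$

*Proof:* By Lemma 2.1,

$$TF(\bar z)\le\max_i\sum_t\Phi_{t,i}\le\max_i\sum_t(\Phi_{t,i}-\hat F_{t,i})+\max_i\sum_t\hat F_{t,i}.$$

Iterating the second inequality of Lemma 4.1 gives $\mathbb E\exp\big(\beta\sum_t(\Phi_{t,i}-\hat F_{t,i})\big)\le1$ for each $i$. By Jensen's inequality, the first maximum on the right has expectation at most $(\ln m)/\beta$.

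Put $Z_t=\sum_ip_{t,i}e^{\beta\hat F_{t,i}}$. Since $\sum_ie^{A_{T+1,i}}\le m\prod_tZ_t$, the second maximum is at most $(\ln m+\sum_t\ln Z_t)/\beta$.

By (1.2), (2.1) and Lemma 2.1, the numbers $\Phi_{t,i}+D_{t,i}/2$ lie in $[-4LR,2LR]$. Jensen's inequality, Lemma 4.1 and Hoeffding's lemma now give

$$\mathbb E_t\ln Z_t\le\ln\sum_ip_{t,i}e^{\beta(\Phi_{t,i}+D_{t,i}/2)}\le\beta h_t(z_t)+5\beta^2L^2R^2.$$

Finally, $2(\ln m)/\beta+5\beta L^2R^2T\le7LR\sqrt{\Lambda T}$. ∎

Because of the negative coefficient of $l_{j,t}$, the function $h_t$ need not lie below $F$. We show that at $x^*$ it nearly does so on average.

**Lemma 4.3** $\displaystyle\mathbb E\sum_th_t(x^*)\le TF^*+3LR.$

*Proof:* Define the errors at $x^*$ of the current and the stored tangent,

$$a_{j,t}=\phi_{j,t}(x^*)-\theta_{j,t}(x^*),\qquad e_{j,t}=\phi_{j,t}(x^*)-l_{j,t}(x^*).$$

Both lie in $[0,2R]$. Since $\phi_{j,t}\le f_j$,

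$$h_t(x^*)\le F^*+\sum_jP_{j,t}\big(\tfrac12e_{j,t}-\tfrac32a_{j,t}\big). \tag{4.2}$$

Fix $j$ and omit it from the notation. Let $\mathcal H_t$ be the history before Step 1 of iteration $t$. It determines $q_t$, $Q_t$ and $a_t$.

If $t$ does not begin an epoch, then $e_t=a_t$ with probability $\rho_t$, and $e_t=e_{t-1}$ otherwise. In this case $(Q_t+q_t)(1-\rho_t)=Q_{t-1}$. If $t$ begins an epoch, then $Q_t=q_t$ and $e_t=a_t$. In both cases, with $Q_0e_0=0$,

$$(Q_t+q_t)\,\mathbb E[e_t\mid\mathcal H_t]\le Q_{t-1}e_{t-1}+2q_ta_t.$$

Take expectations, sum over $t$, and discard $\mathbb E\,Q_Te_T\ge0$. This gives

$$\mathbb E\sum_tq_{j,t}e_{j,t}\le2\,\mathbb E\sum_tq_{j,t}a_{j,t}. \tag{4.3}$$

Let $\gamma_j=\sum_iw_{ij}/(mT)$, so that $\sum_j\gamma_j\le L/T$. By (3.3), $P_{j,t}\le\frac65q_{j,t}$ and $q_{j,t}\le\frac65P_{j,t}+\gamma_j$. Hence (4.3) yields

$$\tfrac12\,\mathbb E\sum_{j,t}P_{j,t}e_{j,t}\le\tfrac65\,\mathbb E\sum_{j,t}q_{j,t}a_{j,t}\le\tfrac{36}{25}\,\mathbb E\sum_{j,t}P_{j,t}a_{j,t}+\tfrac{12}5LR.$$

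Since $36/25<3/2$, the result follows from (4.2). ∎

These lemmas combine to give the upper bound.

**Theorem 4.4** For every instance of (P) and every $0<\varepsilon\le LR$, the algorithm returns $\bar z\in X$ with $\mathbb EF(\bar z)-F^*\le\varepsilon$. Step 3 makes $O(\Lambda(LR/\varepsilon)^2)$ calls in all. Outside Step 3, the expected number of calls to term $j$ is

$$O\Big(\lambda^2\big[1+(\Lambda\delta_jR/\varepsilon)^{2/3}\big]\Big).$$

The constants are absolute. In particular, the expected total number of calls is $\tilde O(\mathcal C)$.

*Proof:* By (4.1), $\mathbb E_t(g_t,z_t-x^*)=h_t(z_t)-h_t(x^*)$. Also, $R^2/\sigma=LR\sqrt{\Lambda T}$ and $2\sigma L^2T\le2LR\sqrt{\Lambda T}$. Lemmas 2.2, 4.2 and 4.3 therefore give

$$T\big(\mathbb EF(\bar z)-F^*\big)+\frac{LR\sqrt{\Lambda T}}{2(S+1)}\sum_{K\in\mathcal K}\frac{\mathbb E\,C_K}{K}\le13LR\sqrt{\Lambda T}.$$

Both summands on the left are nonnegative. The first gives the error bound, by the choice of $T$. The second gives

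$$\sum_{K\in\mathcal K}\mathbb E\,C_K/K\le26(S+1). \tag{4.4}$$

Step 3 makes at most $T$ calls. Term $j$ also receives one call at $x_0$, one at the beginning of each block, and an expected $K_j$ calls in Step 2.

It remains to count the calls in Step 1. We have $\gamma_j\le q_{j,t}\le(mT+1)\gamma_j$. Except at the first time of an epoch, $q_{j,t}/Q_{j,t}\le\ln(Q_{j,t}/Q_{j,t-1})$. Thus, over any one epoch,

$$\sum_t\rho_{j,t}\le2\sum_t\frac{q_{j,t}}{Q_{j,t}}\le2+2\ln\big(T(mT+1)\big)=O(\lambda).$$

Term $j$ has at most $K_j+C_{K_j}$ epochs, and by (4.4) this number has expectation $O(\lambda K_j)$. The expected number of replacements is therefore $\mathbb E\sum_{t=1}^T\rho_{j,t}=O(\lambda^2K_j)$. Now apply (3.1). ∎

**Remark 4.1** Run the algorithm with accuracy $\varepsilon/6$, and stop it if the number of calls exceeds six times the bound on its expectation. By Markov's inequality, this finds an $\varepsilon$-optimal point with probability at least $2/3$ within a fixed budget of $\tilde O(\mathcal C)$ calls.

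We now add a constraint $H(x)\le0$, where $H$ has the same form as $F$. The conclusion below has the form of case (b3) of Theorem 2.1 in [7], and $H$ need not be differentiable. Unlike the method of [7], ours may visit points of $X$ that violate the constraint.

**Corollary 4.5** Let $L$, $\lambda$ and $\mathcal C$ refer to the matrix containing the rows of both $F$ and $H$. Suppose $H(z)\le-\varepsilon$ for some $z\in X$. With $\tilde O(\mathcal C)$ expected calls one can find, with probability at least $2/3$, a point $x\in X$ such that

$$H(x)\le0,\qquad F(x)\le F_\varepsilon+\varepsilon,$$

where $F_\varepsilon\equiv\min\{F(z)\ ;\ z\in X,\ H(z)\le-\varepsilon\}$.

*Proof:* To test a level $v$, apply Theorem 4.4 with accuracy $\varepsilon/4$ to $G_v=\max\{F-v,\ H+\varepsilon\}$. Do this $O(\lambda)$ times independently, evaluating $G_v$ at each output. Accept $v$ if some output has $G_v\le\varepsilon/2$. Such an output satisfies $H<0$ and $F\le v+\varepsilon/2$.

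If $v\ge F_\varepsilon$, then $\min_XG_v\le0$, so each run leads to acceptance with probability at least $1/2$.

The interval $[F(x_0)-LR,\ F(x_0)+LR]$ contains $F_\varepsilon$. Test its upper end, and then bisect. An accepted midpoint becomes the upper end, and a rejected one becomes the lower end. After $O(\lambda)$ tests the length is at most $\varepsilon/2$.

With probability at least $2/3$, no tested level $v\ge F_\varepsilon$ is rejected. In that event the final upper end is an accepted level not exceeding $F_\varepsilon+\varepsilon/2$. ∎

## 5. Computational Effort and Worst Case Examples

A direct implementation takes $O((n+m)N)$ arithmetic operations per iteration, apart from the anchored step. For disjoint groups, the case considered in [7], most of this work can be avoided. We count exponentials, logarithms and uniform random numbers as single operations. The use of rejection sampling follows [1, 6].

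**Proposition 5.1** For disjoint groups, the algorithm can be implemented with $T$ projections on $X$ and an expected $\tilde O\big(n\mathcal C+m(LR/\varepsilon)^2\big)$ arithmetic operations. If $n\ge(LR/\varepsilon)^2$ and no group is empty, this is $\tilde O(n\mathcal C)$.

*Proof:* Maintain the running sum of the $z_t$ and the affine functions $\mathcal L_{t,i}=b_i+\sum_jw_{ij}l_{j,t}$. This costs $O(n)$ per iteration and per replacement. The score of an empty group is known explicitly. For any other group put

$$\nu_i=\Big\lceil\Big(2\sum_{j:\,w_{ij}>0}\tau_j^{-1}\Big)^{-1}\Big\rceil.$$

We *visit* group $i$ at time $t$ if one of its terms is called in Step 1 or 2, or if $\nu_i$ divides $t$. There are at most $2\sum_jK_j$ visits of the second kind. At a visit, record $A_{t+1,i}$, $\mathcal L_{t,i}(z_t)$ and the running sum.

At times $s$ strictly between this visit and the next, $\hat F_{s,i}=\mathcal L_{t,i}(z_s)$. The exact score is therefore available at any time in $O(n)$ operations.

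Replacing each $\mathcal L_{t,i}(z_s)$ by $\mathcal L_{t,i}(z_t)$ gives an approximate score $\tilde A$ in $O(1)$ operations. No epoch of a term of the group begins between visits, so $\|z_s-z_t\|\le2r_j$ for each of its terms. By (3.2),

$$|\tilde A-A|\le\beta(\nu_i-1)\sum_{j:\,w_{ij}>0}2\delta_jr_j\le\frac1{16}.$$

Thus $\tilde p_t\propto e^{\tilde A}$ satisfies (3.3), and it costs $O(m)$ operations to compute. To sample from $p_t$, draw $i$ from $\tilde p_t$ and accept it with probability $e^{A_{t,i}-\tilde A_{t,i}-1/16}$. The expected number of trials is $O(1)$. The index $j$ is then drawn from a precomputed alias table.

The probabilities in Steps 1 and 2 depend on $j$ only through its group and $K_j$. By drawing geometric gaps, we list the selected terms in $O(mS)$ operations plus $O(1)$ per selected term.

Finally, checking the anchors costs $O(nS)$ per iteration and per collision. By (4.4), the expected number of collisions is $O(ST)$. ∎

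We turn to lower bounds. From now on $X$ is the ball of radius $R/2$ about the origin. A call may return the value and the entire subgradient set of a term. Indeed, we use only that the answer depends on the term in an arbitrarily small neighborhood of the query point.

Given an integer $\kappa\ge1$, put

$$\alpha=\frac{R}{2\sqrt\kappa},\qquad\zeta=\frac{\alpha}{8\kappa}.$$

Let $v_1,\dots,v_\kappa$ be supported on disjoint sets of $d$ coordinates, with independent, uniformly random entries $\pm d^{-1/2}$. These vectors are orthonormal. Write $u_k(x)=(v_k,x)$ and $u_0\equiv\alpha$. The point $x^\circ=\alpha\sum_kv_k$ lies in $X$.

We compare the true oracle with a *simulated oracle*, which opens the directions $v_k$ in order. Its answers and decisions depend only on the queries, the opened directions, and random variables independent of the directions.

**Lemma 5.2** Suppose a method makes at most $B$ calls to a simulated oracle, and $d\ge128\kappa^3\ln(16\kappa(B+1))$. With probability at least $7/8$, every query point and the output satisfy $|u_k|<\zeta$ for all $k$ that were unopened when the point was chosen.

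*Proof:* Fix $k$ and one of the at most $B+1$ points. Until $v_k$ is opened, the run is a function of variables independent of $v_k$. For a fixed $x\in X$, Hoeffding's inequality [10] gives

$$\Pr(|u_k(x)|\ge\zeta)\le2e^{-2d\zeta^2/R^2}=2e^{-d/(128\kappa^3)}.$$

A union bound completes the proof. ∎

**Theorem 5.3** There is an absolute constant $c>0$ with the following property. Fix any $W$, $R$ and $0<\varepsilon\le LR/32$, and let $n$ be sufficiently large. Suppose a randomized method makes at most $B$ calls and, for every choice of terms, returns an $\varepsilon$-optimal point of $X$ with probability at least $2/3$. Then

a) $\displaystyle B\ge\frac{c}{\ln(LR/\varepsilon)}\sum_{j:\ \delta_jR\ge16\varepsilon}(\delta_jR/\varepsilon)^{2/3}$;

b) $B\ge c\,(LR/\varepsilon)^2$;

c) $B\ge N/6$, provided that $m\ge2$, the groups are disjoint, and every row sum of $W$ exceeds $2\varepsilon/R$.

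*Proof:* a) We may assume the sum is nonempty. Divide its indices into $O(\ln(LR/\varepsilon))$ classes of the form $J=\{j\ ;\ \delta\le\delta_j<2\delta\}$, with $\delta\ge16\varepsilon/R$. It suffices to show, for each nonempty class, that

$$B>|J|\kappa/32,\qquad\text{where }\kappa=\lfloor(\delta R/16\varepsilon)^{2/3}\rfloor.$$

Suppose instead that $B\le|J|\kappa/32$. Draw $V_1,\dots,V_\kappa$ independently and uniformly from $J$. Call $u_{k-1}-u_k-2\zeta$ the $k$th *link*, and set

$$f_j=\tfrac12\max\big(\{0\}\cup\{u_{k-1}-u_k-2\zeta\ ;\ V_k=j\}\big).$$

These terms are convex, 1-Lipschitz and nonnegative, and they vanish at $x^\circ$. Hence $F^*=0$.

If $|u_\kappa(x)|<\zeta$, the links add up to at least $\alpha-\zeta-2\kappa\zeta\ge\alpha/2$. Some link is then at least $\alpha/(2\kappa)$, and so

$$F(x)\ge\frac{\delta\alpha}{4\kappa}=\frac{\delta R}{8\kappa^{3/2}}\ge2\varepsilon. \tag{5.1}$$

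Suppose $k$ directions are open and term $j$ is called. The simulated oracle opens $v_{k+1}$ if $V_{k+1}=j$. It then answers using only the links whose index is open. On the event of Lemma 5.2, all links of index at least $k+2$ are negative near the query point. The simulated and true runs therefore coincide on that event.

Let stage $k$ consist of the calls made while exactly $k-1$ directions are open. When this stage begins, $V_k$ is uniform and independent of the past, and the answers do not depend on it until term $V_k$ is called. Hence the stage is completed within $|J|/16$ calls with probability at most $1/16$.

If all stages are completed within $B$ calls, at least $\kappa/2$ of them have length at most $|J|/16$. By Markov's inequality this has probability at most $1/8$. Thus (5.1) holds at the output with probability at least $3/4$, a contradiction.

b) Let $\kappa=\lfloor(LR/16\varepsilon)^2\rfloor$, and suppose $B<\kappa$. Take every term equal to

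$$f=\max\Big(\{0\}\cup\Big\{\alpha\Big(1-\frac k{2\kappa}\Big)-u_k\ ;\ 1\le k\le\kappa\Big\}\Big).$$

Then $F=Lf$ and $F^*=F(x^\circ)=0$.

At call $s$, the simulated oracle opens $v_s$ and omits the pieces with $k>s$. On the event of Lemma 5.2, these pieces lie strictly below piece $s$ near the query point, because $\alpha/(2\kappa)>2\zeta$. The two runs again coincide. Since $v_\kappa$ is never opened, with probability at least $7/8$ the output satisfies

$$F\ge L(\alpha/2-\zeta)\ge\frac{LR}{8\sqrt\kappa}\ge2\varepsilon,$$

a contradiction.

c) Let $L_i$ be the row sums, let group $m$ have the fewest terms, and let $x^{(1)}$ be the first coordinate of $x$. Choose affine terms so that

$$F_i=L_ix^{(1)}\quad(i<m),\qquad F_m=2LR-L_mx^{(1)}.$$

Then $F=F_m$ on $X$, and every $\varepsilon$-optimal point has $x^{(1)}>0$.

With probability $1/2$, modify this instance as follows. Choose $j$ uniformly among the at least $N/2$ terms outside group $m$, and add $4LR/\delta_j$ to $f_j$. Then $F=4LR+L_ix^{(1)}$ on $X$, where $i$ is the group of $j$. Every $\varepsilon$-optimal point now has $x^{(1)}<0$.

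The runs on the two instances agree unless the run on the first calls term $j$. This has probability at most $2B/N$. The overall probability of success is thus at most $1/2+B/N$, which gives $B\ge N/6$. ∎

**Remark 5.1** The indices omitted in part a) contribute $O(N)$ to (1.1). Hence for every $W$,
$$\mathcal C=O\big(N+B\ln(LR/\varepsilon)\big).$$
Under the hypotheses of part c), Remark 4.1 shows that the least possible $B$ equals $\mathcal C$ up to powers of $\lambda$. Some hypothesis is needed in part c): when $m=1$, stochastic subgradient descent uses $O((LR/\varepsilon)^2)$ calls for any $N$. We do not determine when the additive term $N$ is necessary for overlapping groups.

**Example 5.1** Let $R=1$ and $\varepsilon\le1/32$. Let there be $m\ge2$ disjoint groups, where group $i$ is the average of $\ell_i$ terms. Then $L=1$, and $\delta_j=1/\ell_i$ for the terms of group $i$. In high dimension the randomized complexity is, up to logarithmic factors,

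$$N+\varepsilon^{-2/3}\sum_{i=1}^m\ell_i^{1/3}+\varepsilon^{-2}.$$

The bound of [3] has $\ell_i$ in place of $\ell_i^{1/3}$. Since $\ell_i^{1/3}\varepsilon^{-2/3}\le\ell_i+1/\varepsilon$, the complexity is always $\tilde O(N+m/\varepsilon+\varepsilon^{-2})$.
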